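# ON THE OPTIMAL CLASS-INDEPENDENT SOLUTION OF LARGE LINEAR SYSTEMS USING A AND ITS TRANSPOSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski proved that, on an orthogonally invariant class, the minimal residual algorithm achieves in $k+1$ matrix-vector multiplications what any algorithm using Krylov information achieves in $k$. We extend their theorem to all deterministic adaptive algorithms which use $k$ multiplications, at most $c$ of them by the transpose. A minimal residual algorithm which does not know the class matches every such algorithm in
$$M=\sum_{j=1}^{c+1}\binom{k+1}{j}+\sum_{j=1}^{c}\binom{k}{j}$$
multiplications. This holds in every dimension $n$ if $c\ge1$, and for $n\ge 2k+2$ if $c=0$.

For $n\ge3M$ the count is sharp to within one. No deterministic algorithm handles all the systems covered by the theorem with fewer than $M-1$ multiplications, even if the tolerance is relaxed. With randomization, a slightly relaxed tolerance and sufficiently large $n$, the optimal count is $\sqrt M$ up to factors polynomial in $k$.

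## 1. INTRODUCTION

We consider a large nonsingular real system $Ax=b$, $\|b\|=1$, and ask how many matrix-vector multiplications are needed to make the residual smaller than $\varepsilon$. All other operations are free.

The main theorem of Traub and Woźniakowski [16, Theorem 3.1] compares two algorithms. The first may be designed for a given orthogonally invariant class, and uses the Krylov information $b,Ab,\dots,A^kb$. The second is the minimal residual (mr) algorithm, which knows nothing about the class. If the first succeeds, so does the second, with $k+1$ multiplications.

We allow the first algorithm to multiply arbitrary, adaptively chosen vectors, and to use $A^T$ in $c$ of its $k$ multiplications. One such multiplication can matter greatly. For orthogonal matrices it gives the solution $A^Tb$, whereas the mr algorithm may need $n$ steps. We determine what then replaces the number $k+1$. For large $n$ the answer is as follows.

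| Transposes | $M$ (the deterministic optimum is $M-1$ or $M$) | Randomized optimum, for residual $2\varepsilon<1$ |
|---|---|---|
| $c=0$ | $k+1$ | at most $M$ |
| $c=1$ | $(k^2+5k+2)/2$ | at most $M$ |
| $c$ fixed | $\sim k^{c+1}/(c+1)!$ | $k^{c/2+O(1)}$ |
| $c=k$ | $3\cdot2^k-2$ | $2^{k/2}k^{O(1)}$ |

The lower bounds apply to algorithms which, like the mr algorithm, are not told the class. More precisely, they apply to algorithms which must handle all of the set $F(k,c,\varepsilon)$ defined in Section 2. No bound on the condition number is assumed.

We compare this with earlier work. For $c=0$, Chou [5], building on Nemirovsky and Yudin [13], showed that Krylov information is optimal up to a factor of two. Nemirovsky [12] removed the factor for several important classes when $k\le(n-3)/2$.

For multiplications by both $A$ and $A^T$, Dereziński, Epperly and Meyer [6] and Shamir [14] proved lower bounds of optimal order for randomized algorithms, in terms of the condition number. Chen et al. [3] treat normal matrices with an angular gap in the spectrum, without the transpose.

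Closest to our work is that of Dereziński, Mahoney, Meyer and Musco [7, Theorems 4.4 and 6.2]. They show that Krylov methods for the normal equations are optimal up to a constant factor among deterministic algorithms, for classes closed under $A\mapsto Q_1AQ_2$ with $Q_1,Q_2$ orthogonal. They also separate randomized from deterministic algorithms for the backward error. We assume invariance only under orthogonal similarity, as in [16]. Then neither the equation nor the normal equations need supply the right Krylov space.

Section 2 contains the definitions. In Section 3 we prove the extended theorem and the deterministic lower bound. In Section 4 we prove the two randomized bounds. Section 5 lists open problems.

## 2. BASIC CONCEPTS

Fix a unit vector $b\in\mathbb R^n$ and $0<\varepsilon\le1$. A vector $x$ is an *$\varepsilon$-approximation* if $\|Ax-b\|<\varepsilon$.

We use words in two noncommuting letters $X,Y$. A *polynomial* is a real linear combination of words. The matrix $f(A)$ is obtained from a polynomial $f$ by putting $X=A$ and $Y=A^T$. The empty word is denoted by $1$. Let $v^*$ be the word $v$ reversed, with its letters interchanged, so that $v^*(A)=v(A)^T$.

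Let $\Omega(k,c)$ be the set of words of length at most $k$ with at most $c$ letters $Y$. It is empty for $c<0$. For $0\le c\le k$ put
$$D(k,c)=|\Omega(k,c)|=\sum_{j=1}^{c+1}\binom{k+1}{j},\qquad M=D(k,c)+D(k-1,c-1).\tag{2.1}$$
We abbreviate $\Omega=\Omega(k,c)$ and $D=D(k,c)$. Note that $k+1\le D\le M\le2D$. Sorting words by their leftmost letter gives
$$D=1+D(k-1,c)+D(k-1,c-1).\tag{2.2}$$

At step $j$, an *algorithm* chooses a letter $L_j$ and a vector $z_j$, and receives $L_j(A)z_j$. Finally it returns a vector $x$. All choices, including when to stop, are arbitrary functions of the earlier answers. A *randomized* algorithm may also use random numbers, and is assumed measurable.

The *orbit* of $A$ is
$$O(A)=\{QAQ^T:\ Q\text{ orthogonal},\ Qb=b\}.$$
Let $F(k,c,\varepsilon)$ be the set of nonsingular $A$ with the following property: some deterministic algorithm finds an $\varepsilon$-approximation for every matrix of $O(A)$, using at most $k$ multiplications, at most $c$ of them by the transpose. We call such an algorithm a *competitor* for $A$.

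An orthogonally invariant class contains the orbit of each of its members. Hence $F(k,c,\varepsilon)$ contains every orthogonally invariant class which can be handled within this budget. The set $F(k,c,\varepsilon)$ itself is invariant under the orthogonal matrices which fix $b$.

A *program* is an algorithm of the form
$$x_0=b,\qquad x_j=L_j(A)\sum_{i<j}\theta_{ji}x_i\quad(1\le j\le k),\qquad x=\sum_{i\le k}\theta_{k+1,i}x_i,\tag{2.3}$$
with fixed coefficients and fixed letters, at most $c$ of which are $Y$. Its residual norm is constant on orbits. So if a program gives an $\varepsilon$-approximation for $A$, then $A\in F(k,c,\varepsilon)$.

We shall *simulate* algorithms on a model matrix $A$. This is the resisting oracle of [13] and [5]. We maintain a subspace $W$ and a linear isometry $U:W\to\mathbb R^n$, starting with $W=\operatorname{span}(b)$ and $Ub=b$. Step $j$ has two parts.

1. If $z_j\notin W$, adjoin to $W$ the normalized component of $z_j$ orthogonal to $W$. Map it to a unit vector $u_j$ of our choice, orthogonal to the old $UW$. If $z_j\in W$, put $u_j=0$.
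2. Put $y_j=L_j(A)Uz_j$. If $y_j\notin UW$, extend $W$ and $U$ by one dimension so that $y_j\in UW$. Answer $U^{-1}y_j$.

After $k$ steps, part 1 is applied to the output $x=z_{k+1}$. An algorithm which stops early is padded with multiplications $A\cdot0$. Before step $j$ we have $\dim W\le2j-1$.

**Lemma 2.1**

The simulated run is the true run on some $\tilde A\in O(A)$, and $\|\tilde Ax-b\|=\|AUx-b\|$. Moreover,
$$Ux=x^\circ+\sum_{j=1}^{k+1}f_j(A)u_j,\tag{2.4}$$
where $x^\circ$ has the form (2.3) with the letters of the run, $f_j$ is a combination of subsequences of $L_k\cdots L_j$, and $f_{k+1}$ is a nonnegative constant.

**Proof**

Extend $U$ to an orthogonal matrix and put $\tilde A=U^TAU$. This proves the first statement. Each $Uz_j$ is a combination of $b,y_1,\dots,y_{j-1}$ and $u_1,\dots,u_j$, and the coefficient of $u_j$ is the distance from $z_j$ to the old $W$. Successive substitution gives (2.4). ∎

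The model matrix may be changed during a simulation, provided the earlier equations $y_i=L_i(A)Uz_i$ remain true. Lemma 2.1 then holds for the final matrix.

## 3. OPTIMALITY OF THE MR ALGORITHM WITH TRANSPOSES

Let
$$S=\operatorname{span}\{v(A)b:\ v\in\Omega\}\quad\text{if } n>D,\qquad S=\mathbb R^n\quad\text{if } n\le D.$$
Spaces spanned by words in a matrix and its adjoint were used by Elsner and Ikramov [8]. The algorithm $\phi^{mr}_{k,c}$ returns the minimizer of $\|Ax-b\|$ over $S$.

If $n>D$, it computes, in order of length, $Av(A)b$ for $v\in\Omega$ and $A^Tv(A)b$ for $v\in\Omega(k-1,c-1)$. If $n\le D$, it computes the columns of $A$. In both cases it uses at most $M$ multiplications. For $c=0$ it gives the classical mr iterate after $k+1$ steps.

**Theorem 3.1**

Let $A\in F(k,c,\varepsilon)$. Assume one of the following:

(i) $c\ge1$;

(ii) $n\ge2k+2$;

(iii) some competitor multiplies only vectors in the span of $b$ and the earlier answers.

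Then $\phi^{mr}_{k,c}$ finds an $\varepsilon$-approximation, using at most $M$ multiplications.

**Proof**

We may assume that $n>D$ and that the residual $r=b-Ax^{mr}$ of $\phi^{mr}_{k,c}$ is nonzero. Put $y=A^Tr$. Since $r\perp AS$, we have $y\perp S$ and $(b,r)=\|r\|^2$.

Simulate the competitor on $A$. For $j\le k$, let $\Omega_j$ be $\Omega(k-j+1,c)$ without those words of length $k-j+1$ whose rightmost letter is not $L_j$. Whenever a nonzero $u_j$ is required, choose it orthogonal to $UW$ and to all $v(A)^Ty$, $v\in\Omega_j$.

We check that this is possible. Let $c\ge1$. For $l\ge1$ the set $\Omega(l,c)$ contains both $X^l$ and $X^{l-1}Y$. Therefore at least one word has been removed in forming $\Omega_j$, and $D(k-j+1,c)\le D-2(j-1)$. The number of linear conditions is at most
$$(2j-1)+D-2(j-1)-1=D<n.$$
If $c=0$ and (ii) holds, the number is at most $(2j-1)+(k-j+2)\le2k+1<n$. Under (iii), no nonzero $u_j$ with $j\le k$ is required.

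If a nonzero $u_{k+1}$ is required, choose its sign so that $(u_{k+1},y)\le0$.

The run is a true run on a matrix of $O(A)$, so it uses at most $c$ letters $Y$. Hence $x^\circ\in S$, and every subsequence of $L_k\cdots L_j$ belongs to $\Omega_j$. By (2.4), $(Ux,y)\le0$. Thus
$$\|r\|^2\le(b-AUx,r)\le\|b-AUx\|\,\|r\|<\varepsilon\|r\|.\qquad∎$$

**Remark 3.1**

Case (iii) with $c=0$ contains the main inequality of [16]. Suppose that $x$ is an $\varepsilon$-approximation for all matrices of an orthogonally invariant class which share the information $b,Ab,\dots,A^kb$ with a member $A$. Given $\tilde A\in O(A)$, compute its Krylov information, find an orthogonal $Q$ with $\tilde A^ib=QA^ib$ for $0\le i\le k$, and return $Qx$. This is a competitor, because $Q^T\tilde AQ$ lies in the class and shares its information with $A$. So the mr algorithm succeeds in $k+1$ steps.

We now show that at most one of the $M$ multiplications can be saved. The algorithm in the next theorem may know $k$ and $c$, and may use $A^T$ without restriction.

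**Theorem 3.2**

Let $k\ge1$, $n\ge3M$ and $0<\varepsilon\le\varepsilon'<1$. A deterministic algorithm which finds an $\varepsilon'$-approximation for every $A\in F(k,c,\varepsilon)$ uses at least $M-1$ multiplications for some such $A$.

**Proof**

We start from a matrix for which many programs succeed, and let each multiplication spoil at most one of them. We then count the multiplications needed to spoil them all.

Let $P,P_X,P_Y$ be the spans of $\Omega$, $\Omega(k-1,c)$ and $\Omega(k-1,c-1)$. Write $\hat f=f(A)b$ for the current model matrix $A$.

*The initial matrix.* Let $G=\operatorname{diag}(\lambda_0,\dots,\lambda_k)$, where $\lambda_i=i$ for $i\ge1$ and $\lambda_0>0$ is small. Let $\ell_i$ be the Lagrange polynomials of these nodes, and put $\Lambda=\sum|\ell_i(0)|$. Since $\Lambda\to1$ as $\lambda_0\to0$, we may assume $1/\Lambda>\varepsilon'$. Define a unit vector $a$ by $a_i^2=|\ell_i(0)|/\Lambda$. If $q$ has degree at most $k$ and $q(0)=1$, then
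$$\|q(G)a\|\ge\sum a_i^2|q(\lambda_i)|\ge\frac1\Lambda\Big|\sum\ell_i(0)q(\lambda_i)\Big|=\frac1\Lambda>\varepsilon'.\tag{3.1}$$

Let $\sum_{i\le k}\alpha_it^i$ interpolate $1/t$ at the nodes. By (3.1), $\alpha_k\ne0$. For $w\in\Omega$ of length $k$, let $w_i$ be its right factor of length $i$, and put $p_w=\sum\alpha_iw_i$. Each $p_w(A)b$ is the output of a program, and the $p_w$ form a basis of $P$ modulo $P_X$.

On a space with orthonormal basis $e_v$, $v\in\Omega$, let $R_Le_v=e_{Lv}$ if $Lv\in\Omega$, and $R_Le_v=0$ otherwise. The matrix $B=3I+R_X+R_Y^T$ is nonsingular, since $\|R_L\|\le1$. For $v\in\Omega$, the vector $v(B)e_1$ equals $e_v$ plus a combination of basis vectors of shorter words. So these vectors are independent.

In suitable orthonormal coordinates take
$$A=G\oplus B\oplus I,\qquad b=(\sqrt{1-\delta^2}\,a,\ \delta e_1,\ 0).$$
Since $Gp_w(G)=I$, we have $\|A\hat p_w-b\|=O(\delta)$. Choose $\delta>0$ so that all these residuals are below $\varepsilon$ and $\sqrt{1-\delta^2}/\Lambda>\varepsilon'$. Let $H$ be the span of the first $2M$ coordinates. It contains the first two blocks.

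*The invariants.* Stop the given algorithm after at most $M-2$ multiplications, and treat its output as one further multiplication by $A$. We simulate these at most $M-1$ steps, taking the nonzero $u_j$ to be distinct coordinate vectors in $H^\perp$. The model matrix will always be the direct sum of a matrix on $H$ and the identity on $H^\perp$.

We record the component of $Uz_j$ in $H$ as $\hat f_j$, for a polynomial $f_j$. Let $Z_L$ be the span of the $f_j$ recorded so far with $L_j=L$, and let
$$V=\mathbb R\oplus XZ_X\oplus YZ_Y.$$
The projection of $UW$ onto $H$ is $\{\hat f:f\in V\}$. So the next $f_j$ can be chosen in $V$, and $Z_X,Z_Y\subset V$ at all times. Note that
$$V+P=\mathbb R\oplus X(Z_X+P_X)\oplus Y(Z_Y+P_Y).\tag{3.2}$$

Initially all words of length $k$ in $\Omega$ are called *live*. We maintain three properties.

(a) $A$ is nonsingular, and $f\mapsto\hat f$ is one-to-one on $V+P$.

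(b) The distance from $b$ to $\{A\hat f:f\in Z_X+P_X\}$ exceeds $\varepsilon'$.

(c) The $p_w$ with $w$ live form a basis of $Z_X+P$ modulo $Z_X+P_X$, and they satisfy $\|A\hat p_w-b\|<\varepsilon$.

They hold at the start, with (b) following from (3.1).

*One step.* Let the next letter and polynomial be $L$ and $f$. If $f\in Z_L+P_L$, nothing needs to change.

Suppose that $f\notin Z_L+P_L$. If $L=X$ and $f\in Z_X+P$, expand $f$ in the basis (c), and remove from the live words one $w$ with a nonzero coefficient. Now, whenever $L=X$, the polynomial $f$ and the live $p_w$ are independent modulo $Z_X+P_X$.

By (a), there is $\psi\in H$ such that

- $(\psi,\hat f)=1$;
- $(\psi,\hat g)=0$ for $g\in Z_L+P_L$;
- if $L=X$, then $(\psi,\hat p_w)=0$ for all live $w$.

Since $\dim(V+P)\le D+M-1<2M$, there is a unit vector $e\in H$ orthogonal to all $\hat g$, $g\in V+P$. Before answering, change $A$ so that
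$$L(A)\quad\text{becomes}\quad L(A)+t\,e\psi^T,$$
where $t$ is large.

The matrix of the other letter changes by $t\psi e^T$, which annihilates all $\hat g$, $g\in V+P$. The matrix $e\psi^T$ annihilates $\hat g$ for $g\in Z_L+P_L$. By (3.2) and induction on the degree, no $\hat g$ with $g\in V+P$ changes. Hence the earlier answers remain valid. The residuals of the live $p_w$ do not change either, so (c) holds after $f$ is adjoined to $Z_L$.

The space $V+P$ gains the polynomial $Lf$. Its value is a fixed vector plus $te$, so injectivity is preserved for large $t$. The determinant of the new matrix is affine in $t$ and nonzero at $t=0$. Thus (a) holds for large $t$.

The space in (b) changes only if $L=X$. It then gains one generator whose direction tends to $e$ as $t\to\infty$. Since $e$ is orthogonal to $b$ and to the old space, the new distance tends to the old one. Thus (b) also holds for large $t$.

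*The count.* Suppose that no word is live at the end. By (c), $P\subset Z_X+P_X$. Hence, for each $w\in\Omega$ of length $k$, the space $Z_X$ contains $w$ plus terms of lower degree. Therefore $V$ contains $Xw$ plus terms of lower degree.

Consider the linear map which deletes a leftmost letter $L$ and annihilates the words not beginning with $L$. It sends $V$ into $Z_L\subset V$. Applying such maps repeatedly, we see that for every right factor $v$ of any $Xw$, the space $V$ contains $v$ plus terms of lower degree.

These right factors are the $D$ words of $\Omega$ and the $D-D(k-1,c)$ words $Xw$. By (2.2),
$$\dim V\ge2D-D(k-1,c)=M+1.$$
But each step raises $\dim V$ by at most one, so $\dim V\le M$. This is a contradiction.

Thus some word is live, and the orbit of the final matrix $A$ lies in $F(k,c,\varepsilon)$. The component of $Ux$ in $H$ is $\hat f$ with $f\in Z_X$. By (b), $\|AUx-b\|>\varepsilon'$. By Lemma 2.1, the stopped algorithm fails for a matrix of $O(A)$. ∎

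**Example 3.1 ONE TRANSPOSED MULTIPLICATION**

For $c=1$ we have $M=(k^2+5k+2)/2$. A single use of $A^T$ by the competitor thus raises the cost of matching it from linear to quadratic in $k$.

**Example 3.2 UNRESTRICTED USE OF THE TRANSPOSE**

For $c=k$ and $n\ge3M$, the optimal deterministic count is $3\cdot2^k-3$ or $3\cdot2^k-2$. It stays in this range even if the competitor must reach a tiny residual while we ask only for residual $0.99$.

## 4. RANDOMIZED ALGORITHMS

Theorem 3.2 shows that relaxing the tolerance does not help a deterministic algorithm. Together with randomization, it reduces the count to about its square root.

We use two known facts.

- A family of sets defined by one polynomial inequality of degree $d$ with $p$ real parameters has VC dimension $O(p\log(d+1))$ [9].
- For a measurable family of VC dimension at most $\nu$, $\nu\ge1$, a sample of size $O(\nu/\eta^2)$ estimates the probabilities of all its sets to within $\eta$, with probability at least $2/3$ [15].

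The proof combines them with Gaussian sketching and the meet-in-the-middle idea of Horowitz and Sahni [10].

**Theorem 4.1**

Let $k\ge1$, $n\ge3M^2$ and $0<\eta\le1$. There is a randomized algorithm which, for every $A\in F(k,c,\varepsilon)$, finds a $(1+\eta)\varepsilon$-approximation with probability at least $2/3$. It uses at most $C\eta^{-1}k^3\sqrt M$ multiplications, where $C$ is an absolute constant.

**Proof**

*A good program exists.* Simulate a competitor on $A$. Choose every required $u_j$, $j\le k+1$, orthogonal to $UW$ and to
$$v(A)^TA^Ty,\qquad v\in\Omega,\quad y\in\operatorname{span}(b)+AS.$$
These are at most $2k+1+D(D+1)<3M^2$ conditions. In (2.4), the vector $A\sum f_j(A)u_j$ is then orthogonal to $b-Ax^\circ$. Hence $\|b-Ax^\circ\|<\varepsilon$. By continuity, some program with rational coefficients gives an $\varepsilon$-approximation.

*Testing all programs.* Draw independent standard Gaussian vectors $g_1,\dots,g_s$. Let $\mu$ be the median of the absolute value of a standard normal variable. *Accept* a program with residual $r$ if
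$$|(g_i,r)|\le(1+\eta/2)\mu\varepsilon\tag{4.1}$$
for more than half of the indices $i$. There is an absolute constant $c_0>0$ such that (4.1) has probability at least $1/2+c_0\eta$ if $\|r\|<\varepsilon$, and at most $1/2-c_0\eta$ if $\|r\|\ge(1+\eta)\varepsilon$.

Write $L_j(A)=\sigma_jA+(1-\sigma_j)A^T$. For fixed $A$, the residual is a polynomial of degree $O(k)$ in the $O(k^2)$ parameters $\sigma_j,\theta_{ji}$. After squaring (4.1), the two facts above apply. For some $s=O(\eta^{-2}k^2\log(k+1))$, with probability at least $2/3$, all programs with $\|r\|<\varepsilon$ are accepted and none with $\|r\|\ge(1+\eta)\varepsilon$ is accepted.

We execute the first accepted program in a fixed enumeration of the rational programs. If there is none, we return $0$.

*The cost.* The tests require only the numbers $(g_i,b)$ and $(g_i,Av(A)b)$, $v\in\Omega$.

Put $\kappa=\min(c/k,1/2)$. Give $Y$ the weight $\kappa$ and $X$ the weight $1-\kappa$, and let $\pi(v)$ be the product of the weights of the letters of $v$. We claim that
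$$\pi(v)\ge\pi_0:=\frac1{(k+1)M},\qquad v\in\Omega.$$
If $c<k/2$, then $\pi(v)\ge\kappa^c(1-\kappa)^{k-c}\ge\big((k+1)\binom kc\big)^{-1}$, since $c$ is a mode of the binomial distribution with parameters $k,\kappa$. If $c\ge k/2$, then $\pi(v)\ge2^{-k}$ and $M\ge2^{k-1}$. The claim follows.

Let $E_t$ be the set of words of length at most $k$ and weight at least $t$. It is closed under taking factors. Also $|E_t|\le(k+1)/t$, because the weights of the words of each length sum to one.

Take $t=\sqrt{\pi_0/s}$. For $v\in\Omega$, let $v_2$ be its longest right factor in $E_t$. Either $v=v_2$, or $v=v_1Lv_2$ with $\pi(Lv_2)<t$ and hence $v_1\in E_{\pi_0/t}$. Accordingly, $(g_i,Av(A)b)$ equals
$$(A^Tg_i,\ v_2(A)b)\qquad\text{or}\qquad\big(v_1(A)^TA^Tg_i,\ (Lv_2)(A)b\big).$$
All the vectors occurring here can be computed with at most
$$2|E_t|+s\,(1+|E_{\pi_0/t}|)\le3(k+1)^{3/2}\sqrt{sM}+s$$
multiplications. Executing the program takes $k$ more. If $s\le M$, this gives the stated bound. If $s>M$, we use Theorem 3.1 instead, at cost $M<\sqrt{sM}$. ∎

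For the lower bound we show that one unusually small number is hard to locate by exact linear measurements. Lower bounds for adaptive measurements with Gaussian noise are given in [1]. Here there is no noise, and widely varying scales take its place.

Fix $m,q\ge1$, and let $h>1$ and $0<\tau\le1$. Take independent random variables as follows:

- $a_1,\dots,a_m$, with $-\ln a_i$ exponential of mean $h$;
- standard Gaussian vectors $\gamma_1,\dots,\gamma_m\in\mathbb R^q$;
- an index $\iota$, uniform on $\{1,\dots,m\}$.

Put
$$d_i=a_i\ \ (i\ne\iota),\qquad d_\iota=\tau a_\iota,\qquad\xi_i=\sqrt{d_i}\,\gamma_i.\tag{4.2}$$
A *measurement* is either a linear functional of $d=(d_i)$ or a linear functional of $\xi=(\xi_i)$.

**Lemma 4.1**

Fix $m,q,T$. A randomized procedure making $T$ adaptive measurements guesses $\iota$ with probability at most $(T+1)/m+o(1)$ as $h\to\infty$. The bound is uniform in $\tau$ and in the procedure.

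**Proof**

We use induction on $T$. The cases $T=0$ and $m=1$ are clear. Fix the random numbers of the procedure. We may assume that its first functional is nonzero. It is $\sum\lambda_id_i$ or $\sum(\lambda_i,\xi_i)$. Put $s_i=|\lambda_i|a_i$ or $s_i=\|\lambda_i\|\sqrt{a_i}$, respectively.

Let $J$ maximize $s_i$. Then $J$ is independent of $\iota$. The variables $\ln s_i$ with $\lambda_i\ne0$ are independent and have densities at most $2/h$. Hence
$$\max_{i\ne J}s_i/s_J\to0\quad\text{in probability, uniformly in }\lambda.\tag{4.3}$$

Let $\Delta$ be the sum of the terms of the functional with $i\ne J$. On the event $J\ne\iota$ we modify the data so as to cancel $\Delta$. We show that this changes the joint law of $(\iota,d,\xi)$ by $o(1)$ in total variation.

For a functional of $\xi$, subtract $\Delta\lambda_J/\|\lambda_J\|^2$ from $\xi_J$. Given all the other variables, this translates $\gamma_J$ by a vector of length $|\Delta|/s_J$. By (4.3) this length tends to zero in probability, which proves the assertion.

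For a functional of $d$, subtract $\Delta/\lambda_J$ from $d_J$ and leave $\xi_J$ unchanged. Condition on $\iota$, on $J$, and on the $a_i$ with $i\ne J$. Then $d_J$ has a decreasing density on $[t,1]$, where $t=\max_{i\ne J}s_i/|\lambda_J|$. The translation has length at most $mt$. It therefore changes this law by at most the mass of $[t,(m+1)t]$, whose expectation is $o(1)$ by (4.3). Also, the ratio of the new $d_J$ to the old one tends to $1$ in probability. As $q$ is fixed, the Gaussian laws of $\xi_J$ for these two variances differ by $o(1)$. This proves the assertion.

Now consider the modified data, and condition on $J$, $a_J$, $\gamma_J$ and the event $\iota\ne J$. The first answer is then known, and $\iota$ is uniform on the other $m-1$ indices. The $a_i$, $i\ne J$, are independent, each conditioned to lie below a known bound. Since the exponential law has no memory, they are known multiples of independent variables with the original law.

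Thus, after known rescalings, the remaining data have the form (4.2) with $m-1$ indices. The modified $d_J$ is a known affine function of the other $d_i$, and the modified $\xi_J$ is a known affine function of the other $\xi_i$. So the last $T-1$ measurements are measurements of the remaining data. By induction, the probability of success is at most
$$\frac1m+\frac{m-1}m\cdot\frac T{m-1}+o(1).\qquad∎$$

**Theorem 4.2**

Let $k\ge1$ and $0<\varepsilon\le\varepsilon'<1$, and let $n$ be sufficiently large in terms of $k,\varepsilon,\varepsilon'$. Suppose that a randomized algorithm uses at most $N$ multiplications and, for every $A\in F(k,c,\varepsilon)$, finds an $\varepsilon'$-approximation with probability at least $1/2$. Then
$$N\ge\frac14\sqrt{\frac M{k+1}}-2.$$

**Proof**

We construct a random matrix for which $N$ multiplications amount to $O(N^2)$ measurements of the data (4.2). The matrix comes from a truncated Gelfand–Naimark–Segal construction, as in [11]. The use of a random rotation follows [4] and [14].

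*Marked words.* Call $Xw$ *marked* if $w\in\Omega$ and each left factor of $w$ has at least as many letters $X$ as $Y$. By the ballot formula, the number of such $w$ of length $l$ is
$$\sum_{j\le\min(c,\,l/2)}\Big[\binom lj-\binom l{j-1}\Big]=\max_{j\le c}\binom lj.$$
So the number $m$ of marked words satisfies $m\ge D/(k+1)\ge M/(2k+2)$. A marked word is never of the form $t^*tv$ with $t$ nonempty, because $t^*t$ has equally many letters of each kind.

Suppose that the theorem fails. We may take $N$ to be the largest integer below the stated bound. Then
$$(2N+4)^2<m/2.\tag{4.4}$$
Put $q=N+1$ and $K=2N+k+2$. Below, "negligible" refers to finitely many probabilities and total variation errors. Each can be made as small as we please by choosing the parameters in the order given, independently of the algorithm.

*Parameters.* Put $\varepsilon''=(1+\varepsilon')/2$. Choose $0<\delta<\varepsilon/2$ so that $\beta=\sqrt{1-\delta^2}>\varepsilon''$. Choose $R$ so that
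$$2^{N+1}\sqrt{8/R}<1-\varepsilon''/\beta.\tag{4.5}$$
Choose $h$ so that the error term of Lemma 4.1 is negligible for $T=(2N+2)(2N+3)$. Choose $\rho\ge1$ so that all $\rho a_i\ge R$, except with negligible probability. Put $\tau=\delta^2/\rho$.

We assign a positive number $\omega_v$ to each word of length at most $K$. The empty word gets $\delta^2$. The $i$-th marked word gets $\max(\rho d_i,\delta_1)$, where $0<\delta_1\le\delta^2$ is so small that all these maxima equal $\rho d_i$, except with negligible probability. Thus the marked values lie in $[\delta_1,\rho]$, and the $\iota$-th is at most $\delta^2$. The other words get constants, which we now choose.

Define a linear functional $\omega$ on polynomials by $\omega(v^*v)=\omega_v$ for $|v|\le K$, and $\omega=0$ on all other words. Consider the symmetric matrix
$$\Sigma(v,v')=\omega(v^*v'),\qquad|v|,|v'|\le K.$$
Its diagonal entries are the $\omega_v$.

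Let $v\ne v'$ and $|v|\le|v'|$, and suppose that $v^*v'=s^*s$. Then $s=tv$ and $v'=t^*tv$ for a nonempty word $t$. So for each nonzero off-diagonal entry, the longer word $v'$ is unmarked, and the entry is $\omega_{tv}$ with $tv$ shorter than $v'$.

We may therefore choose the remaining constants $\omega_{v'}\ge R$, in order of increasing length, so that
$$\big(\Sigma(v,v')/\sqrt{\omega_v\omega_{v'}}\big)$$
is as close to the identity as we wish, for all marked values in $[\delta_1,\rho]$. We require that $\Sigma\ge\frac12\operatorname{diag}(\omega_v)$, and that the centered Gaussian laws with covariances $\Sigma$ and $\operatorname{diag}(\omega_v)$ differ negligibly.

*The main block.* Give the polynomials of degree at most $K$ the inner product $(f,g)=\omega(g^*f)$. Define an operator $C$ on this space by $(Cf,g)=\omega(g^*Xf)$. For $f$ of degree less than $K$ we have $Cf=Xf$ and $C^Tf=Yf$.

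We make $C$ nonsingular by bordering. Work in orthonormal coordinates. Let $\Pi$ be the orthogonal projection whose kernel consists of the polynomials of degree less than $K$. Let the columns of $E_1$ and $E_2$ be bases of $\ker C$ and $\ker C^T$. Both $C$ and $C^T$ are one-to-one on $\ker\Pi$, so both matrices $E_i^T\Pi E_i$ are nonsingular. Put
$$C'=\begin{pmatrix}C&\Pi E_2\\E_1^T\Pi&0\end{pmatrix}.$$
If $C'(f,z)=0$, multiplying the first equation by $E_2^T$ gives $z=0$. Then $f\in\ker C$, and the second equation gives $f=0$. So $C'$ is nonsingular. On $\ker\Pi$, it and its transpose agree with $C$ and $C^T$.

Let $A_0=(1)\oplus C'\oplus I$, where the identity pads the matrix to a fixed size. Let $b=(\beta,1)$, whose second component is the empty word, of norm $\delta$. Zero components are omitted. Then
$$v(A_0)b=(\beta,v),\qquad|v|\le K.\tag{4.6}$$
If $Xw$ is the $\iota$-th marked word, the residual of $w(A_0)b$ has norm $\|Xw-1\|\le2\delta<\varepsilon$. Hence $A_0\oplus B\in F(k,c,\varepsilon)$ for every nonsingular $B$.

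*A masking block.* For a matrix $B$ and vectors $g=(g_1,\dots,g_q)$, let $\Gamma(B,g)$ be the table of the numbers $(g_i,v(B)g_j)$, $|v|\le K$. Tables add under direct sums. Let $\mathcal L$ be the span of the tables of all possible matrices $A_0$, with all $g$. Finitely many of these matrices suffice to span $\mathcal L$. Let $B_0$ be the direct sum of $\dim\mathcal L$ copies of each of them.

The table is a homogeneous quadratic function of $g$, so each value lies in the range of the derivative at that point. Hence the derivative of $g\mapsto\Gamma(B_0,g)$ is onto $\mathcal L$ at some point, and therefore almost everywhere. So for Gaussian $g$ this table has a density on $\mathcal L$. It also has all moments.

Let $B$ be the direct sum of $p$ copies of $B_0$, and let $A=A_0\oplus B\oplus I$ have size $n$. Let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $\mathbb R^n$. Denote their components in the first two blocks by $g_i'$ and $g_i''$. For large $p$ we have two properties.

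(A) Up to a negligible error in total variation, $\Gamma(A,g)$ is independent of $(\iota,d,g')$.

Indeed, normalized sums of independent copies of a random vector with a density and all moments converge in total variation to a Gaussian law. This is Prokhorov's theorem; see [2] for several dimensions. So a fixed translation in $\mathcal L$ changes the law of $\Gamma(B,g'')$ by $o(1)$ as $p\to\infty$. Averaging over the translation $\Gamma(A_0,g')$, whose law does not depend on $p$, gives (A). The identity block only adds an independent table.

(B) Except with negligible probability, all polynomials $f_1,\dots,f_q$ of degree at most $N+1$ satisfy
$$\Big\|\sum f_i(A_0)g_i'\Big\|\le(\varepsilon''-\varepsilon')\Big\|\sum f_i(B)g_i''\Big\|.$$

Indeed, for a fixed tuple $(f_i)$, the two squared norms are the same linear function of the respective tables. Let $\mathcal Q$ be the expected squared norm for one copy of $B_0$, regarded as a quadratic form in the tuple. If $\mathcal Q$ vanishes at a tuple, this linear function vanishes on $\mathcal L$, and both norms are zero. Modulo such tuples, $\mathcal Q$ is positive definite on a finite-dimensional space. By the law of large numbers, the squared norm on the right, divided by $p$, converges to $\mathcal Q$. The left side does not depend on $p$. This gives (B).

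*Reduction to measurements.* Run the algorithm on $QAQ^T$, where $Q$ is uniformly distributed among the orthogonal matrices fixing $b$. It succeeds with probability at least $1/2$.

Let $U$ be the restriction of $Q^T$ to the current space $W$. By induction over the steps, given $A$ and the history including $U$, the rest of $Q^T$ is a uniformly distributed isometry from $W^\perp$ onto $(UW)^\perp$. So the run has the law of the simulation of Section 2 with the following choices:

- in part 1, $u_j$ is the normalized component of $g_j$ orthogonal to $UW$;
- in part 2, the new direction of $W$ is uniform in $W^\perp$.

An observer can carry out this simulation knowing only the inner products among the $2N+2$ vectors $b,g_1,\dots,g_{N+1},y_1,\dots,y_N$, requested as these vectors appear. The observer represents each of them, and finally $Ux$, as
$$f_0(A)b+\sum_{i=1}^qf_i(A)g_i\tag{4.7}$$
with known polynomials of degree at most $N$.

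By (4.6), an inner product of two vectors (4.7) is the sum of

- a known affine function of the marked values;
- a known linear function of the numbers $\zeta_{iv}=(g_i',(0,v))$;
- a known function of $\Gamma(A,g)$ and the first coordinates of the $g_i$.

By (A), we may replace the table by an independent one. Given $\iota$ and $d$, the vectors $(\zeta_{iv})_v$ are independent Gaussians with covariance $\Sigma$. We may replace $\Sigma$ by its diagonal, and then the marked values by $\rho d_j$. These replacements cause negligible errors. If they produce inconsistent inner products, the observer guesses arbitrarily.

After the replacements, the vector $(\zeta_{iv})_{i\le q}$ for the $j$-th marked word $v$ is $\sqrt\rho\,\xi_j$. The table, the first coordinates, and the $\zeta_{iv}$ for unmarked $v$ are independent of $(\iota,d,\xi)$, so they count as the observer's own random numbers. Each inner product thus costs two measurements, and the total is at most $T=(2N+2)(2N+3)$.

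*Recovering $\iota$.* Suppose that the algorithm succeeds, that the inequality in (B) holds, and that all $\rho a_i\ge R$. Write $Ux$ in the form (4.7). The component of the residual in the block $B$ has norm less than $1$. Applying (B) to $Xf_1,\dots,Xf_q$ gives
$$\|b-Af_0(A)b\|<\varepsilon''.$$

Write $f_0=\sum\alpha_ww$. By (4.6), the vector inside the norm is $\big(\beta(1-\sum\alpha_w),\ 1-Xf_0\big)$. Hence
$$\sum\alpha_w>1-\varepsilon''/\beta,\qquad\sum\alpha_w^2\,\omega_{Xw}\le2\|Xf_0\|^2\le8.$$
Thus $|\alpha_w|\le\sqrt{8/R}$ unless $Xw$ is the $\iota$-th marked word. There are fewer than $2^{N+1}$ coefficients, so by (4.5) some coefficient exceeds $\sqrt{8/R}$. This coefficient identifies $\iota$.

The observer therefore guesses $\iota$ with probability at least $1/2$, up to negligible errors. By (4.4), $(T+1)/m<1/2$. This contradicts Lemma 4.1. ∎

**Example 4.1 THE GAIN FROM RANDOMIZATION**

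Let $c=k$ and $\varepsilon<1/2$, and let $n$ be sufficiently large. Suppose that we want a $2\varepsilon$-approximation for every matrix of $F(k,k,\varepsilon)$. A deterministic algorithm needs at least $3\cdot2^k-3$ multiplications. For large $k$, the optimal randomized count lies between constant multiples of $k^{-1/2}2^{k/2}$ and $k^32^{k/2}$.

## 5. OPEN PROBLEMS

Theorems 3.1 and 3.2 leave the two values $M-1$ and $M$. We do not know in general which is attained.

The randomized bounds differ by a power of $k$, so they say little for very small $c$. We also do not know whether Theorem 4.1 holds without relaxing the tolerance, or for $n$ between $\sqrt M$ and $3M^2$. Its search over programs uses no multiplications by $A$ or $A^T$, but we have given no efficient way to perform it.

The lower bounds use matrices whose condition numbers are not controlled. It would be interesting to find the optimal counts when a bound on the condition number is also given.

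Finally, the competitors in our lower bounds are required to succeed only for the given $b$. We ask whether the counts decrease if a competitor must succeed for every right-hand side.
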